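\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Dhamal--Narahari Conditions for Formation of
Network Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When self-interested agents join a network one at a time, the costs and
benefits of links can force the network into a prescribed shape. Dhamal and
Narahari gave parameter ranges in which myopic agents build a star, a complete
graph, a bipartite Tur\'an graph, a 2-star (up to a given size, unless there
are no rents), or a $k$-star (from a given base graph, with no rents and at one
value of the link cost). Their model has nonnegative benefits that decrease
with distance, rents paid to essential intermediaries, and an entry fee. We
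reprove these five theorems, in the same model and on the same ranges, from two
bounds on what a node gains from one link. For the bipartite Tur\'an graph,
which is the hardest case, the two bounds replace an analysis of nineteen
scenarios by a single distinction: a link either crosses the bipartition or
does not.
\end{abstract}

\noindent\textbf{Keywords:} Network Formation, Pairwise Stability, Essential
Nodes, Tur\'an Graph.

\section{Introduction}

A link in a social or organizational network costs something to both of its
ends. In return it brings them closer to other members, and it may let them
collect rents as intermediaries or avoid paying such rents. If members add and
drop links to suit themselves, these costs and benefits decide the shape of the
network. A planner who controls them may therefore hope to control the shape.

We model a network as a simple undirected graph $g$ and write $u_i(g)$ for the
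utility of node $i$. For nonadjacent nodes $i$ and $j$, the \emph{gain} of $i$
from the link $ij$ is
\[
\Delta_i(g,ij)=u_i(g+ij)-u_i(g).
\]

\begin{definition}[\cite{JW,JWatts}]
An improving move is the deletion of a link that makes one of its ends strictly
better off, or the addition of a link from which one end gains strictly and the
other does not lose. A network with no improving move is pairwise stable.
\end{definition}

\subsection{Motivation}

The main result of Dhamal and Narahari~\cite{DN} is a list of sufficient
conditions for five topologies (their Theorems 1--5). The difficult entry is
the bipartite Tur\'an graph, that is, the complete bipartite graph whose sides
differ in size by at most one. Here each newcomer must acquire many links, in
an unpredictable order, while every other change is prevented. The proof
in~\cite{DN} sorts the nodes into four types and examines nineteen scenarios.
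Many of these split further according to the size of the network and the degree
of the newcomer, and most of the calculations for small networks are omitted.
Yet the same few inequalities come out again and again. We identify the two
facts behind them.

\subsection{Relevant Work}

Pairwise stability and benefits that decay with distance come from Jackson and
Wolinsky~\cite{JW}. Watts~\cite{Watts} studies myopic link formation in random
order, and Jackson and Watts~\cite{JWatts} study sequences of improving moves.
Rents for essential nodes are due to Goyal and Vega-Redondo~\cite{GV}. Vallam
et al.~\cite{Vallam} prove stability of complete bipartite graphs under a
different, local utility function.

The model, the five theorems and the induction on the number of nodes all
belong to~\cite{DN}. The journal version~\cite{DN2} retains the method of node
types and game trees, and we know of no proof of the Tur\'an theorem by another
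method. Our entry computations and the leaf-to-leaf computation in
Lemma~\ref{lem:kstar} are condensed forms of those in~\cite{DN}.

The ideas behind our two bounds are also familiar. Comparing the cost of a link
with the benefit of shortening one distance goes back to~\cite{JW}, and it
underlies the diameter bound from which~\cite{DN2} obtains the complete graph.
Rerouting a path through a node with a larger neighborhood is a standard device
of graph theory. What we add is the observation that these two ideas control
the rents and bridging benefits well enough to remove the analysis by types.

\subsection{Contributions of the Paper}

\begin{itemize}
\item We prove a lower bound on the gain from any link (Lemma~\ref{lem:lower}),
and an upper bound for certain links whose ends have nested neighborhoods
(Lemma~\ref{lem:upper}).
\item From these we deduce Theorems 1--5 of~\cite{DN}, with the same numbering
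and hypotheses. This includes Theorems 2 and 4, whose proofs are not written
out there. No result of earlier work is used.
\item Once a newcomer has chosen its first link, our proofs apply to every
sequence of improving moves, so we never compare one improving move with
another.
\end{itemize}

\section{The Recursive Model of Network Formation}

We use the model of~\cite{DN}. The network starts as a single node, unless a
base graph is specified. Whenever it is pairwise stable, a newcomer may propose
one link. An existing node accepts if its utility does not fall. The newcomer
chooses a best target among those that accept, and enters if its utility is
then positive. After that, randomly chosen nodes make their best improving
moves until the network is stable again.

We say that a topology \emph{forms} if every newcomer enters, every sequence of
improving moves after an entry is finite, and every stable network so reached
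has that topology.

\subsection{Utility Model}

The parameters are benefits $b_1>b_2>\cdots>0$, with $b_\infty=0$, a link cost
$c$, a rent fraction $0\le\gamma<1$, and an entry factor $c_0$. Let $N(i)$ be
the neighborhood of $i$, let $d_i=|N(i)|$, and let $l(y,z)$ denote distance. A
node other than $y$ and $z$ is \emph{essential} for a connected pair $y,z$ if
it lies on every $y$--$z$ path. Let $E(y,z)$ be the set of these nodes (empty
for a disconnected pair), and let $e(y,z)=|E(y,z)|$. Table~\ref{tab} lists our
abbreviations.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
$a=b_1-c$ & net value of a neighbor\\ \hline
$\beta_l=(1-\gamma)b_l$ & value of a node at distance $l\ge2$, after rent\\ \hline
$f=\beta_2-c_0$ & value to a newcomer of a neighbor of its target, after the fee\\ \hline
$\rho=\gamma(2b_2-b_3)$ & the increase in bridging benefit allowed for in Lemma~\ref{lem:upper}\\ \hline
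\end{tabular}
\caption{Abbreviations}\label{tab}
\end{table}

The utility function of~\cite{DN} can be written as
\begin{equation}\label{eq:u}
u_i=\sum_{w\ne i}v(i,w)+\sum_{\{y,z\}:\,i\in E(y,z)}r(y,z),
\qquad r(y,z)=\frac{2\gamma\,b_{l(y,z)}}{e(y,z)}.
\end{equation}
Here $v(i,w)=a$ if $w$ is adjacent to $i$. Otherwise $v(i,w)=b_{l(i,w)}$ if
$E(i,w)$ is empty, and $v(i,w)=\beta_{l(i,w)}$ if it is not. A newcomer with
target $t$ also pays a one-time fee $c_0d_t$, where $d_t$ is the degree before
entry.

\subsection{Dynamics of Network Formation}

\subsubsection{Links That Are Wanted}

\begin{lemma}\label{lem:lower}
If $i$ and $j$ are nonadjacent in $g$, then
$\Delta_i(g,ij)\ge a-b_{l(i,j)}$.
\end{lemma}

\begin{proof}
For a connected pair, adding $ij$ cannot increase the distance or enlarge the
set of essential nodes. It also creates no path that avoids $i$, so $i$ remains
essential wherever it was. Hence no term of~\eqref{eq:u} other than $v(i,j)$
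decreases, and any new terms are nonnegative. The term $v(i,j)$ changes from at
most $b_{l(i,j)}$ to $a$.
\end{proof}

Applied to $g-ij$, the lemma also governs deletions. In particular, if $a>0$,
no improving move deletes a cut edge.

\subsubsection{Links That Are Refused}

\begin{lemma}\label{lem:upper}
Let $g$ be connected, and let $i,j$ be nonadjacent nodes with
$N(j)\subseteq N(i)$. Let $Z=\{z: i\in E(j,z)\}$ be the set of nodes that $i$
separates from $j$. If $Z\subseteq N(i)$, then
\[
\Delta_i(g,ij)\le a-\beta_2+|Z|\rho .
\]
\end{lemma}

\begin{proof}
A path that uses the new link and does not end at $j$ contains a segment
$i,j,h$ with $h\in N(j)$. Since $h\in N(i)$, we can skip $j$ and obtain a
shorter path in $g$. So distances and essential nodes are unchanged for all
pairs not containing $j$. Moreover, $i$ is essential for the same pairs as
before, because $g$ is connected and the paths avoiding $i$ are the same. Only
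the terms $v(i,j)$ and $r(j,z)$, $z\in Z$, can therefore change.

Fix $h\in N(j)$. The path $j,h,i$ shows that $v(i,j)\ge\beta_2$ in $g$, and
this term becomes $a$. For $z\in Z$, the path $j,h,i,z$ shows that $l(j,z)\le3$
and $e(j,z)\le2$ in $g$. So $r(j,z)$ changes from at least $\gamma b_3$ to at
most $2\gamma b_2$.
\end{proof}

\subsubsection{Entry of a New Node}

\begin{lemma}\label{lem:entry}
Let $g$ be connected, $a>0$ and $f\ge0$. Then the newcomer enters, at a target
$t$ that maximizes
\[
F(t)=d_tf+\sum_{w:\,l(t,w)\ge2}\beta_{l(t,w)+1}.
\]
If $g$ has diameter at most two, then $t$ has maximum degree when $f>\beta_3$
and minimum degree when $f<\beta_3$.
\end{lemma}

\begin{proof}
Every target accepts, since by Lemma~\ref{lem:lower} it gains at least $a$. The
newcomer reaches all other nodes through $t$, so its utility after the fee is
$a+F(t)>0$. If $g$ has $n$ nodes and diameter at most two, then
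$F(t)=(n-1)\beta_3+d_t(f-\beta_3)$.
\end{proof}

\section{Sufficient Conditions for the Five Topologies}

Each proof is an induction on the number of nodes: we take a stable network of
the desired topology and follow one newcomer. In each theorem the hypotheses
give $a>0$ and $f\ge0$, so Lemma~\ref{lem:entry} applies.

\begin{theorem}\label{thm:star}
A star forms whenever $b_1-b_2+\gamma b_2\le c<b_1$ and
$c_0<(1-\gamma)(b_2-b_3)$.
\end{theorem}

\begin{proof}
The hypotheses say that $0<a\le\beta_2$ and $f>\beta_3$. The newcomer links to
a node of maximum degree, so the network remains a star. Every link is a cut
edge and is kept. A missing link joins two leaves, and each of them gains at
most $a-\beta_2\le0$ by Lemma~\ref{lem:upper} with $Z=\emptyset$. So the new
star is stable.
\end{proof}

\begin{theorem}\label{thm:complete}
A complete graph forms whenever $c<b_1-b_2$ and $c_0\le(1-\gamma)b_2$.
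\end{theorem}

\begin{proof}
Here $a>b_2$, so by Lemma~\ref{lem:lower} both ends gain strictly from any link
in any network. The improving moves are exactly the additions of missing links.
\end{proof}

\begin{theorem}\label{thm:turan}
Let $\gamma<\frac{b_2-b_3}{3b_2-b_3}$. A bipartite Tur\'an graph forms whenever
\[
b_1-b_2+\gamma(3b_2-b_3)<c<b_1-b_3
\quad\text{and}\quad
(1-\gamma)(b_2-b_3)<c_0\le(1-\gamma)b_2 .
\]
\end{theorem}

\begin{proof}
The hypotheses say that $b_3<a<\beta_2-\rho$ and $0\le f<\beta_3$. Let the
current network be the complete bipartite graph $K_{A,B}$ with
$|B|\le|A|\le|B|+1$; initially $B$ is empty. The newcomer $x$ links to a node
of minimum degree, which we may take to lie in $A$.

Consider any network $g$ obtained from $K_{A,B}$ by joining $x$ to a nonempty
subset of $A$. It is connected and bipartite, with sides $A$ and
$B'=B\cup\{x\}$. We determine its improving moves.

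\medskip\noindent\textbf{Links across the bipartition are wanted by both ends:}
In a bipartite graph, nonadjacent nodes on opposite sides are at distance at
least three. By Lemma~\ref{lem:lower}, each gains at least $a-b_3>0$ from
linking to the other. Applied to $g$, this shows that adding any missing link
from $x$ to $A$ is an improving move. Applied to $g$ with one link removed, it
shows that no deletion is an improving move.

\medskip\noindent\textbf{Links within a side are refused by one end:}
Every node of $A$ has neighborhood $B$ or $B'$, and every node of $B'$ other
than $x$ has neighborhood $A$. So any two nodes on one side can be named $i,j$
with $N(j)\subseteq N(i)$. We claim that the set $Z$ of Lemma~\ref{lem:upper}
is empty or consists of one neighbor of $i$.

If $g$ has at least five nodes, then $|A|,|B|\ge2$, and $K_{A,B}$ stays
connected when any node is removed. So $Z$ is empty unless $i$ is the only
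neighbor of $x$, and then $Z=\{x\}$. If $g$ has at most four nodes, take a
common neighbor $h$ of $i$ and $j$. A node of $Z$ lies outside $\{i,j,h\}$ and
is adjacent to neither $j$ nor $h$. So it is the fourth node, and it is
adjacent to $i$. This proves the claim, and Lemma~\ref{lem:upper} gives
$\Delta_i(g,ij)\le a-\beta_2+\rho<0$.

\medskip
The improving moves are thus exactly the additions of missing links from $x$ to
$A$, and each leads to another network of the kind considered. After $|A|-1$
moves we reach $K_{A,B'}$, which is stable and whose sides differ in size by at
most one.
\end{proof}

For $k\ge2$, a \emph{$k$-star} consists of mutually adjacent centers
$C_1,\dots,C_k$ and of leaves, each attached to one center. The numbers $m_p$
of leaves at the centers $C_p$ differ by at most one. We also count a single
node as a 2-star. The next lemma serves both remaining theorems.

\begin{lemma}\label{lem:kstar}
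Let $g$ be a $k$-star with at least $k\ge2$ nodes, and let $a>0$.
\begin{enumerate}
\item[(a)] If $\beta_4<f<\beta_3$ and every center has a leaf, the newcomer
links to a center with the fewest leaves.
\item[(b)] If $a<\beta_2-\rho\max_p m_p$ and $a\le\beta_3-(k-1)\gamma b_2$, no
addition of a link to $g$ is an improving move.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $M=\sum_p m_p$, and let $y$ be a leaf of $C_q$. Then
\begin{align*}
F(C_p)&=(m_p+k-1)f+(M-m_p)\beta_3,\\
F(y)&=f+(m_q+k-2)\beta_3+(M-m_q)\beta_4 .
\end{align*}
As $f<\beta_3$, the best centers are those with the fewest leaves. For $p\ne q$
we have $m_p\ge1$ and $M-m_p-m_q\ge k-2$, so
\[
F(C_p)-F(y)=(m_p+k-2)(f-\beta_4)+(M-m_p-m_q-k+2)(\beta_3-\beta_4)>0 .
\]
Hence no leaf is a best target.

(b) Let $j$ be a leaf of $C_q$, and let $i$ be another center or another leaf
of $C_q$. Then $N(j)\subseteq N(i)$, and $Z$ is the set of leaves attached to
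$i$. By Lemma~\ref{lem:upper}, $i$ loses from the link $ij$.

Every other missing link joins leaves $i,j$ of different centers. Node $i$ is
essential for no pair, with or without this link, and only its distance to $j$
changes. It stops paying rent to reach the $k-1$ centers other than its own,
and it still pays rent to reach all leaves other than $j$. So it gains
$a-\beta_3+(k-1)\gamma b_2\le0$, and the same holds for $j$.
\end{proof}

\begin{theorem}\label{thm:2star}
Suppose the network may grow to at most $\sigma$ nodes, and put
$\lambda=\lceil\frac\sigma2-1\rceil(2b_2-b_3)$. A 2-star forms whenever
$(1-\gamma)(b_2-b_3)<c_0<(1-\gamma)(b_2-b_4)$ and one of the following holds:
\begin{enumerate}
\item[(i)] $\frac{b_2-b_3}{\lambda-b_3}\le\gamma<\frac{b_2}{\lambda+1}$ and
$b_1-b_2+\gamma b_2+\gamma\lambda<c<b_1$;
\item[(ii)] $\gamma<\min\bigl\{\frac{b_2}{\lambda+1},
\frac{b_2-b_3}{\lambda-b_3}\bigr\}$ and $b_1-b_3+\gamma(b_2+b_3)\le c<b_1$.
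\end{enumerate}
\end{theorem}

\begin{proof}
We have $a>0$ and $\beta_4<f<\beta_3$. The case $\sigma\le2$ is immediate, so
let $\sigma\ge3$; then $\lambda>b_3$. Both (i) and (ii) imply
\begin{equation}\label{eq:two}
a<\beta_2-\gamma\lambda\qquad\text{and}\qquad a\le\beta_3-\gamma b_2 .
\end{equation}
Indeed, the first bound minus the second is $b_2-b_3-\gamma(\lambda-b_3)$. In
(i) the first inequality is assumed and this difference is at most zero. In
(ii) the second is assumed and the difference is positive.

Every link of a 2-star is a cut edge, and $\rho m_p\le\gamma\lambda$ when there
are at most $\sigma$ nodes. So all these 2-stars are stable,
by~\eqref{eq:two} and Lemma~\ref{lem:kstar}(b). The second, third and fourth
nodes link to nodes of minimum degree, by Lemma~\ref{lem:entry}. This produces
paths, which are 2-stars. From then on both centers have a leaf, and
Lemma~\ref{lem:kstar}(a) shows that each entry produces a 2-star.
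\end{proof}

When $\gamma=0$, case (ii) does not depend on $\sigma\ge3$.

\begin{corollary}
If $\gamma=0$, $b_1-b_3\le c<b_1$ and $b_2-b_3<c_0<b_2-b_4$, a 2-star forms
with no bound on the number of nodes.
\end{corollary}

\subsection{Base Graph}

For $k\ge3$, the process of~\cite{DN} starts from the $k$-star with one leaf at
each center.

\begin{theorem}\label{thm:kstar}
Let $k\ge3$. From this base graph, a $k$-star forms whenever $\gamma=0$,
$c=b_1-b_3$ and $b_2-b_3<c_0<b_2-b_4$.
\end{theorem}

\begin{proof}
Now $a=b_3$, $\rho=0$, $\beta_l=b_l$ and $b_4<f<b_3$. By
Lemma~\ref{lem:kstar}, each entry produces a $k$-star and no further link is
added. Links to leaves are cut edges and are kept. If $C_p$ deletes its link to
$C_q$, the value of $C_q$ to it changes from $a$ to $b_2$, that of each of the
$m_q\ge1$ leaves of $C_q$ falls from $b_2$ to $b_3$, and nothing else changes.
The net change is at most $(b_2-a)+(b_3-b_2)=0$. So the base graph and all
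later $k$-stars are stable.
\end{proof}

\subsection{Intuition Behind the Conditions}

The entry factor decides where a newcomer attaches. In a network of diameter
two, the sign of $f-\beta_3$ determines whether high or low degree is
attractive. The first choice grows a star, and the second keeps a bipartition
balanced.

The link cost decides what happens next. In Theorem~\ref{thm:turan}, the
condition $a>b_3$ makes every link across the bipartition worth having, while
$a<\beta_2-\rho$ rules out links within a side. The constant $3b_2-b_3$ comes
from the path on four nodes, where Lemma~\ref{lem:upper} holds with equality
for an inner node and the far end. The bound $\sigma$ appears in
Theorem~\ref{thm:2star} because there $Z$ contains all the leaves of a center,
whereas in Theorem~\ref{thm:turan} it never has more than one element.

\section{Discussion and Future Work}

The five formation theorems follow from two facts about a single link. A node's
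own link never lowers what it earns from third parties, and a link to a node
with a contained neighborhood affects only the terms that involve that node. We
have not revisited the efficiency estimates of~\cite{DN} or its impossibility
results for $k$-stars, and we do not claim that the conditions are necessary.
Since Lemmas~\ref{lem:lower} and~\ref{lem:upper} do not refer to a particular
topology, they may also help in finding conditions for other families of
networks.

\end{document}
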